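# The Shape of Almost-Sure Winning in Stochastic Games with Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

The memoryless randomized strategies of a turn-based stochastic game form a polytope. We ask what shape the almost-sure winning strategies cut out of it, and classify all Muller acceptance conditions by the answer. There are exactly three cases. For upward-closed conditions, such as Büchi, the strategies that win everywhere form a *convex* set. For a larger explicit class, which contains every parity condition, the set need not be homeomorphic to a convex set, but it is *contractible*. Moreover, a greedy procedure turns any winning strategy into any other, one state at a time, without ever ceasing to win. For every remaining condition, the set can have exponentially many components, and its homology can contain any finitely generated abelian group. We also show that the winning strategies above a discounted-reward threshold are guaranteed to form a connected set only in the first case.

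## 1 Introduction

An agent that learns under a temporal logic constraint has to change its strategy while keeping the constraint satisfied. Wen and Topcu [2016] show how to do this in stochastic games with a Büchi constraint and an independent discounted reward. Their learner holds a memoryless almost-sure winning strategy at all times. They identify the lack of a parameterization of such strategies as the obstacle to using ordinary reinforcement learning, and they get around it by solving an auxiliary game after each update of the model.

We study the obstacle itself. Can the winning strategies be parameterized by a convex set? If not, can a learner at least move continuously from one to another? Neither is obvious, since the average of two winning strategies may lose with probability one.

The answers depend on two closure properties of the acceptance condition. One is upward closure. The other is a weaker property that we call *tameness*. For strategies that win from every state, the results are as follows.

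| Condition | Examples | Winning strategies | Those above a reward threshold |
|---|---|---|---|
| upward closed | Büchi, generalized Büchi | convex | empty or contractible |
| tame, not upward closed | co-Büchi, general parity | contractible, not always homeomorphic to a convex set | any finite homotopy type |
| not tame | general Rabin and Streett | possibly disconnected, arbitrary summands in homology | any finite homotopy type |

The main result is that tameness is exactly the boundary of contractibility. Every linear temporal logic (LTL) formula has a deterministic parity automaton. Hence every specification has a product game in which the winning strategies, if any exist, form a contractible set. A Rabin automaton for the same formula may give a disconnected set.

**Related work** The closest result we know is due to Maat [2025]. In deterministic parity and mean-payoff games with binary choices, the *pure* winning strategies form a lopsided set in the sense of Lawrence [1983], so they are connected by single switches. Our exchange property is a convex analogue of the quantifier exchange that characterizes lopsided sets [Bandelt *et al.*, 2006]. Randomized winning strategies are not determined by the pure ones: a mixture of losing strategies may win, and a generalized Büchi game may have no pure memoryless winning strategy at all.

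The *existence* of memoryless winning strategies is well understood [Zielonka, 1998; Chatterjee *et al.*, 2004a; 2005; Chatterjee, 2007; Horn, 2009]. Lemma 1 below belongs to that theory and is not claimed as new. Wen and Topcu [2015] characterize the Rabin games that have memoryless near-optimal winning strategies. Zeng *et al.* [2023] prove that reward superlevel sets are connected in ergodic Markov decision processes (MDPs) without constraints. Our classification is in the spirit of the topological dichotomy for Boolean constraints of Schnider and Weber [2024].

## 2 Preliminaries

Write $\mathcal D(M)$ for the distributions on a finite set $M$, and $[R]$ for the convex hull of $R$.

A *game* $G$ has a finite state set $S$, divided into system states $S_s$ and environment states $S_e$, and a set $I\subseteq S$ of initial states. Each state $s$ has a finite nonempty action set $A(s)$ and a set of colours $L(s)\subseteq C$, where $C$ is finite. Each action has a transition distribution $T(s,a)\in\mathcal D(S)$ and a reward $r(s,a)$. For $D\subseteq S$ put $L(D)=\bigcup_{s\in D}L(s)$.

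A strategy maps state histories to distributions on available actions. The memoryless system strategies form the polytope
$$\Sigma(G)=\prod_{s\in S_s}\mathcal D(A(s)).$$

**The Almost-Sure Winning Objective** An *acceptance condition* is a family $\mathcal F\subseteq 2^C$. Its members are *accepting*, and other colour sets are *rejecting*. A run wins if the set of colours that it sees infinitely often is accepting. For instance, a parity condition has $C=\{1,\dots,d\}$ and accepts $X$ when $\max(X\cup\{0\})$ is even.

Let $\mathrm{Win}(G)\subseteq\Sigma(G)$ consist of the strategies that win with probability one from every state of $I$ against every environment strategy.

Let $\pi$ be a memoryless strategy of either player. A *$\pi$-component* is a nonempty set $D\subseteq S$, with a nonempty set of actions at each of its states, such that:

- at that player's states, the chosen actions are the support of $\pi$;
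- all successors under the chosen actions lie in $D$, and the resulting graph on $D$ is strongly connected.

The component is accepting if $L(D)\in\mathcal F$. By the end-component theorem [Baier and Katoen, 2008, Section 10.6], $\sigma\in\Sigma(G)$ wins almost surely from $s$ if and only if every $\sigma$-component reachable from $s$ under $\sigma$ is accepting. Membership in $\mathrm{Win}(G)$ therefore depends only on supports. Thus $\mathrm{Win}(G)$ is a union of relatively open faces of $\Sigma(G)$.

**The Discounted-Sum Objective** Fix $\gamma\in(0,1)$. Let $V_\sigma\in\mathbb R^S$ be the worst-case expected discounted reward of $\sigma$, which is continuous on $\Sigma(G)$. Put
$$Q_\sigma(s,a)=r(s,a)+\gamma\sum_{s'}T(s,a)(s')V_\sigma(s'),$$
and let $V^*,Q^*$ be the optimal value functions. A set $U\subseteq\mathbb R^S$ is an *upper set* if $v\in U$ and $v'\ge v$ imply $v'\in U$. Vector inequalities are coordinatewise.

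**Topological Facts** We identify a poset with its order complex, whose simplices are its finite chains. We use two standard facts.

**(Q)** [Quillen, 1978, Section 1] Order-preserving maps $f\le g$ are homotopic. An order-preserving map $\pi:P\to P'$ is a homotopy equivalence if $\{x:\pi(x)\ge y\}$ is contractible for every $y\in P'$.

**(R)** [Hu, 1965] A locally contractible set $W\subseteq\mathbb R^N$ is an absolute neighbourhood retract. Consequently, a continuous map from a sphere to $W$ is homotopic to all sufficiently close continuous maps into $W$. Also, if $W\ne\emptyset$ and all maps from spheres to $W$ are null-homotopic, then $W$ is contractible. This applies to semialgebraic sets and to relatively open subsets of polytopes.

## 3 Problem Formulation

Call a game *reduced* if $I=S$ and $\mathrm{Win}(G)\neq\emptyset$. Restricting a Büchi or parity game to its almost-sure winning region, and making all states initial, gives a reduced game. All our counterexamples are reduced and deterministic.

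**Problem 1.** *For which acceptance conditions is $\mathrm{Win}(G)$ convex, contractible, or connected in every reduced game? What changes when $V_\sigma$ must also lie in a given upper set?*

The answer uses the following classes.

**Definition 1.** *$\mathcal F$ is* upward closed *if every superset of an accepting set is accepting. It is* tame *if both of the following hold.*

- **(T1)** *The union of two accepting sets is accepting.*
- **(T2)** *The union of two rejecting sets is rejecting whenever one of them contains an accepting set.*

Upward-closed conditions and parity conditions are tame. So is $\Box\Diamond p\wedge\Box\Diamond q\wedge\Diamond\Box\neg z$, which is neither. The Rabin condition $\Diamond\Box\neg p\vee\Diamond\Box\neg q$ violates (T1). The Streett condition $\Box\Diamond z\wedge(\Box\Diamond p\to\Box\Diamond q)$ violates (T2), as the sets $\{z,p\}$ and $\{q\}$ show.

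## 4 Main Approach

The idea for the positive results is to hand some of the system's states to the environment. A saddle point of the modified game lets us exchange two quantifiers. That exchange lets us forget the system states one at a time without changing the homotopy type. We then construct games showing that tameness is necessary.

**Saddle Points** We consider three *criteria*. Each assigns to a strategy pair a vector $v_{\sigma,\eta}\in\mathbb R^S$, whose coordinate at $s$ is one of:

1. the indicator that the run from $s$ wins almost surely;
2. the probability that the run from $s$ wins;
3. the expected discounted reward from $s$.

Put $v_\sigma=\inf_\eta v_{\sigma,\eta}$. A criterion has the *saddle property* if every game has a memoryless $\sigma^*$ and a *pure* memoryless $\eta^*$ such that
$$v_{\sigma^*}\ge v_{\sigma,\eta^*}\qquad\text{for all }\sigma\in\Sigma(G).$$

Criterion 3 has this property [Filar and Vrieze, 1996], and so does criterion 2 for parity conditions [Chatterjee *et al.*, 2004b]. In both cases each player has a pure memoryless strategy that is optimal from all states. For criterion 1 we include a proof by Zielonka's recursion, to have the exact form we need.

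**Lemma 1.** *If $\mathcal F$ is tame, criterion 1 has the saddle property.*

*Proof.* All strategies constructed here are memoryless, and those of the environment are pure. The system *wins* the accepting colour sets and components, and the environment wins the others. A *dominion* of a player is a nonempty set $D$, with a strategy $\pi$ of that player on $D$, such that neither $\pi$ nor any opposing action leads out of $D$, and the player wins every $\pi$-component in $D$.

The *attractor* of $X\subseteq S$ for player $O$ is the least $M\supseteq X$ that contains each $O$-state where some action has a successor in $M$, and each opposing state where every action has one. Player $O$ has a pure strategy on $M\setminus X$ that reaches $X$ from $M$ with positive probability whatever the opponent does. Deleting $M$, and all opposing actions with a successor in $M$, leaves a possibly empty game $G\setminus M$. A dominion of $O$'s opponent in $G\setminus M$ is also one in $G$.

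*Claim: if the opponent of $O$ has no dominion, then $S$ is a dominion of $O$.*

We use induction on $|S|$. Let $X\neq\emptyset$ and let $M$ be its attractor for $O$. Apply the induction hypothesis to $G\setminus M$, and combine the resulting strategy with the attractor strategy. This gives:

(∗) However $O$ plays on $X$, it can play elsewhere so that it wins every component that avoids $X$.

If $O$ has a dominion $D$, apply (∗) with $X=D$ and the dominion strategy on $D$. A component that meets $D$ lies in $D$, so the claim follows.

It remains to exclude that neither player has a dominion. In that case (∗) is available to both. Let $O$ now be the player who wins $L(S)$, and let $Y_1,\dots,Y_m$ be the maximal subsets of $L(S)$ won by the opponent.

- If $m=0$, then $S$ is a dominion of $O$.
- If $m=1$, apply (∗) with $X=\{s:L(s)\not\subseteq Y_1\}$. Player $O$ also wins the components that meet $X$, so $S$ is a dominion of $O$.
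- If $m\ge2$, then $O$ wins $Y_i\cup Y_j$ for $i\ne j$. By (T1), $O$ is the system. By (T2), no $Y_i$ contains an accepting set. Let the system play all actions with positive probability. If all components are accepting, $S$ is a system dominion. Otherwise take a rejecting component $D$. It is closed under all system actions, and every subset of $L(D)$ is rejecting. Keeping one of its actions at each environment state makes $D$ an environment dominion.

Each case is a contradiction, which proves the claim.

We now construct, by induction on $|S|$, a set $S^+$ and strategies $\sigma^*,\eta^*$ with two properties. First, $\sigma^*$ wins almost surely from $S^+$. Second, for each memoryless $\sigma$, every state outside $S^+$ can reach a rejecting recurrent class of the Markov chain $(\sigma,\eta^*)$. These imply the lemma.

If the environment has no dominion, the claim gives $S^+=S$. Otherwise let $M$ be the environment's attractor of one of its dominions. Take $S^+,\sigma^*,\eta^*$ from $G\setminus M$. Extend $\sigma^*$ arbitrarily, and extend $\eta^*$ by the attractor and dominion strategies.

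The first property holds because a run under $\sigma^*$ cannot leave $S\setminus M$. For the second, fix $\sigma$ and $s\notin S^+$. If $s$ can reach $M$, it can reach a recurrent class inside the dominion. If not, $\sigma$ uses no deleted action at states reachable from $s$, and the induction hypothesis applies. ∎

**From Saddle Points to Contractibility** Let $\Sigma_1,\dots,\Sigma_n$ be convex subsets of Euclidean spaces. A set $W\subseteq\prod_i\Sigma_i$ has the *exchange property* if the following holds for all $0\le k\le n$ and all finite nonempty sets $R_i\subseteq\Sigma_i$:

> If each $\alpha\in\prod_{i\le k}R_i$ has some $\beta\in\prod_{i>k}[R_i]$ with $(\alpha,\beta)\in W$, then a single $\beta^*\in\prod_{i>k}[R_i]$ satisfies $\prod_{i\le k}[R_i]\times\{\beta^*\}\subseteq W$.

The property is preserved if we replace the $\Sigma_i$ by convex subsets and intersect $W$ with their product. Its case $k=n$ shows that $W$ is convex in each coordinate separately. For a game with system states $s_1,\dots,s_n$, we take $\Sigma_i=\mathcal D(A(s_i))$.

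**Lemma 2.** *For a criterion with the saddle property and an upper set $U$, the set $W=\{\sigma\in\Sigma(G):v_\sigma\in U\}$ has the exchange property.*

*Proof.* Build a game $G'$ whose actions at $s_i$ are the elements of $R_i$, with the correspondingly averaged transitions and rewards. Give $s_1,\dots,s_k$ to the environment. Write $v'$ for values in $G'$, and take a saddle pair $(\sigma^*,\eta^*)$ there.

The strategy $\sigma^*$ induces some $\beta^*\in\prod_{i>k}[R_i]$. Since $\eta^*$ is pure, it consists of some $\alpha\in\prod_{i\le k}R_i$ and a strategy $\eta$ on $S_e$. Choose $\beta\in\prod_{i>k}[R_i]$ with $(\alpha,\beta)\in W$, and a strategy $\sigma\in\Sigma(G')$ that induces $\beta$. For every $\alpha'\in\prod_{i\le k}[R_i]$,
$$v_{(\alpha',\beta^*)}\ \ge\ v'_{\sigma^*}\ \ge\ v'_{\sigma,\eta^*}\ =\ v_{(\alpha,\beta),\eta}\ \ge\ v_{(\alpha,\beta)}\in U .$$
The first inequality holds because the environment of $G'$ can imitate $\alpha'$ together with any environment strategy of $G$. Hence $(\alpha',\beta^*)\in W$. ∎

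A *box* of $W$ is a tuple $(R_1,\dots,R_n)$ of finite nonempty sets with $\prod_i[R_i]\subseteq W$. Let $B(W)$ be the poset of boxes under coordinatewise inclusion.

**Lemma 3.** *Let $W\neq\emptyset$ have the exchange property. Then $B(W)$ is contractible. If $W$ is locally contractible, then $W$ is contractible too.*

*Proof.* Let $B_k$ be the poset of tuples $(R_1,\dots,R_k)$ of finite nonempty sets for which some $\beta\in\prod_{i>k}\Sigma_i$ satisfies $\prod_{i\le k}[R_i]\times\{\beta\}\subseteq W$. Call such a $\beta$ a witness. Then $B_0$ is a point and $B_n=B(W)$. We show that the projection $B_k\to B_{k-1}$ is a homotopy equivalence.

Fix $b\in B_{k-1}$ and put
$$X_b=\{x\in\Sigma_k:(b,\{x\})\in B_k\}.$$
This set contains the first coordinate $x_0$ of a witness for $b$.

Every finite nonempty $R\subseteq X_b$ satisfies $(b,R)\in B_k$. To see this, choose a witness for $(b,\{x\})$ for each $x\in R$. For $i>k$, let $R_i$ collect the coordinates of these witnesses in $\Sigma_i$. The exchange property now gives a common witness.

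Consider the subposet $\{(b',R)\in B_k:b'\ge b\}$. Each of its elements has $R\subseteq X_b$. Therefore
$$(b',R)\ \ge\ (b,R)\ \le\ (b,R\cup\{x_0\})\ \ge\ (b,\{x_0\})$$
is a sequence of comparable order-preserving self-maps, from the identity to a constant. By (Q), this subposet is contractible and the projection is a homotopy equivalence. So $B(W)$ is contractible.

For the second statement, define $e:B(W)\to W$ by sending a box to the tuple of barycentres of its sets and extending affinely on simplices. A chain is mapped into the convex hull of its largest box, so the image lies in $W$.

Let $f$ be a continuous map from a sphere to $W$, and triangulate the sphere finely. For each simplex $t$, let $C_t$ be the smallest product of convex sets containing the $f$-images of the vertices of $t$. By the first statement, $B(W\cap C_t)$ is a contractible subcomplex of $B(W)$. These subcomplexes grow with $t$. By induction over the skeleta, there is thus a continuous map $g$ from the sphere to $B(W)$ with $g(t)\subseteq B(W\cap C_t)$ for all $t$.

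The map $e\circ g$ is null-homotopic in $W$, because $B(W)$ is contractible. It sends $t$ into $C_t$, so it is arbitrarily close to $f$ for a fine enough triangulation. By (R), $f$ is null-homotopic and $W$ is contractible. ∎

**Moving Between Winning Strategies** Connectedness has an effective form. Given $\sigma,\tau\in\mathrm{Win}(G)$, let $\mu=(\sigma+\tau)/2$. An *advance* changes a strategy at one state $s$ with $\sigma(s)\neq\tau(s)$. It replaces $\sigma(s)$ by $\mu(s)$ or $\tau(s)$, or it replaces $\mu(s)$ by $\tau(s)$.

**Algorithm 1** Safe interpolation

```
Input: strategies σ, τ in Win(G).
1: ρ ← σ
2: while ρ ≠ τ do
3:     Choose any advance ρ' of ρ that lies in Win(G).
4:     Move along the segment from ρ to ρ', and set ρ ← ρ'.
5: end while
```

**Lemma 4.** *If $\mathcal F$ is tame, Algorithm 1 never gets stuck and stops after at most $2|S_s|$ advances. Its path lies in $\mathrm{Win}(G)$ and has $\ell_1$-length $\|\sigma-\tau\|_1$.*

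*Proof.* Lemmas 1 and 2, with $U=\{v:v(s)\ge1\text{ for }s\in I\}$, show that $\mathrm{Win}(G)$ has the exchange property. It is therefore convex in each coordinate, so the segments lie in it. Each state advances at most twice, monotonically along $[\sigma(s),\tau(s)]$. It remains to find a winning advance when $\rho\ne\tau$.

If $\rho(s)\ne\tau(s)$ have the same support at some state, advance to $\tau(s)$ there. Otherwise put
$$W=\mathrm{Win}(G)\cap\prod_s[\rho(s),\tau(s)].$$
By Lemma 3, $B(W)$ is connected. Hence some polygonal path in $W$ joins $\rho$ to $\tau$ and changes one state per segment. Let $\rho''$ be its first vertex whose supports differ from those of $\rho$. They differ at exactly one state $s$.

If $\rho''(s)=\tau(s)$, advance to $\tau(s)$. Otherwise $\rho''(s)$ has the support of $\mu(s)$. This forces $\rho(s)=\sigma(s)$, and we advance to $\mu(s)$. In both cases the result has the same supports as $\rho''$, so it wins. ∎

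Each test in line 3 is a qualitative check of one MDP. No game has to be solved, and only the supports of the transitions need to be known.

**Games with Complicated Strategy Spaces** A *gadget* is a reduced deterministic game $H$, with an uncoloured system state $\ell$ that has a single action, and a rejecting set $Y$. We require two properties for every $\sigma\in\Sigma(H)$:

- **(H1)** Every $\sigma$-component that avoids $\ell$ is accepting.
- **(H2)** Some $\sigma$-component contains $\ell$ and has all its colours in $Y$.

**Lemma 5.** *If $\mathcal F$ is not upward closed, there is a gadget $H$ for which $\Sigma(H)=\mathrm{Win}(H)$ is a point. If $\mathcal F$ is not tame, there is a gadget with $\mathrm{Win}(H)=W_0\cup W_1$, where $W_0,W_1$ are nonempty and convex and neither meets the closure of the other.*

*Proof.* Each occurrence of $\langle X\rangle$ below denotes a fresh state with one action and colour set $X$. All other states are uncoloured.

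For the first statement, take an accepting $Z$ inside a rejecting $Y$, and use the cycle $\ell\to\langle Z\rangle\to\ell$.

If (T1) fails, take accepting $X,X'$ with $Y=X\cup X'$ rejecting. Use a system state $x$ and the edges
$$\ell\to x,\qquad x\to\langle X\rangle\to\ell,\qquad x\to\langle X'\rangle\to\ell .$$
Properties (H1) and (H2) are immediate, and exactly the two pure strategies win.

If (T2) fails, take rejecting $Y,Y'$ and an accepting $Z\subseteq Y$, with $Y\cup Y'$ accepting. Use system states $x,y$, environment states $g,h$, the edge $\ell\to g$, and the following choices:
$$\begin{array}{ll}
g\to x, & g\to\langle Z\rangle\to\ell,\\
x\to\langle Y\rangle\to y, & x\to y,\\
y\to h, & y\to\langle Z\rangle\to\ell,\\
h\to\langle Y'\rangle\to\ell,\qquad & h\to\langle Z\rangle\to y.
\end{array}$$
The only cycles that avoid $x$ are $\ell\to g\to\langle Z\rangle\to\ell$ and $y\to h\to\langle Z\rangle\to y$. The first gives (H2). The second is the only cycle that avoids $\ell$, which gives (H1).

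Let $\lambda$ and $\xi$ be the probabilities of $x\to\langle Y\rangle$ and $y\to h$. The components through $x$ decide whether a strategy wins.

| Strategy | Colour sets of components through $x$ | Outcome |
|---|---|---|
| $\lambda>0,\ \xi<1$ | $Y$ occurs, by avoiding $\langle Y'\rangle$ | loses |
| $\lambda=0,\ \xi=1$ | $Y'$ occurs, by avoiding every $\langle Z\rangle$ | loses |
| $\lambda>0,\ \xi=1$ | only $Y\cup Y'$ | wins |
| $\lambda=0,\ \xi=0$ | only $Z$ | wins |
| $\lambda=0,\ 0<\xi<1$ | $Z$ and $Z\cup Y'$ | wins iff $Z\cup Y'\in\mathcal F$ |

So $W_0=(0,1]\times\{1\}$, and $W_1$ is either $\{(0,0)\}$ or $\{0\}\times[0,1)$. ∎

Given a gadget $H$ and a graph $\Gamma$ on $\{1,\dots,m\}$, define a game $G(\Gamma,H)$ as follows. Take copies $H_1,\dots,H_m$ of $H$ and one absorbing state with an accepting colour set. At $\ell_i$ add an action *leave*, which goes to a new environment state $e_i$ coloured $Y$. From $e_i$ the environment may go to the absorbing state, or to $\ell_j$ for any neighbour $j$ of $i$. All states are initial.

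A memoryless strategy is a tuple $(p_i,\sigma_i)_{i\le m}$, where $p_i$ is the probability of *leave* at $\ell_i$ and $\sigma_i\in\Sigma(H)$.

**Lemma 6.** *Such a strategy wins if and only if $J=\{i:p_i>0\}$ is independent in $\Gamma$ and $\sigma_i\in\mathrm{Win}(H)$ for all $i\notin J$.*

*Proof.* If $i\notin J$, the copy $H_i$ cannot be left, so $\sigma_i$ has to win there. Suppose that $i,j\in J$ are adjacent. Take the cycle $\ell_i\to e_i\to\ell_j\to e_j\to\ell_i$. For each of $i,j$ whose leaving probability is below one, add the component given by (H2). The result is a component with colour set $Y$, so the strategy loses.

Conversely, suppose both conditions hold. For $i\in J$, no successor of $e_i$ can return to $\ell_i$. Hence no component contains $\ell_i$ with $i\in J$, and none contains any $e_i$. Each component is thus the absorbing state or a $\sigma_i$-component of some $H_i$. In the latter case it is accepting, by (H1) if $i\in J$ and by assumption otherwise. ∎

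Let $\mathrm{Ind}(\Gamma)$ be the simplicial complex of independent sets of $\Gamma$. Every finite simplicial complex is homeomorphic to one of these: its barycentric subdivision is $\mathrm{Ind}(\Gamma)$ for the incomparability graph of its nonempty faces. The associated *real moment-angle complex* is
$$\mathcal Z(\Gamma)=\{x\in[0,1]^m:\{i:0<x_i<1\}\text{ is independent}\}.$$
By the splitting theorem of Bahri *et al.* [2010], $\tilde H_k(\mathrm{Ind}(\Gamma))$ is a direct summand of $\tilde H_{k+1}(\mathcal Z(\Gamma))$.

**The Classification** We can now solve Problem 1.

**Theorem 1.** *The following are equivalent for an acceptance condition $\mathcal F$.*

- *(a) $\mathcal F$ is tame.*
- *(b) In every game, $\mathrm{Win}(G)$ is empty or contractible.*
- *(c) In every game, any two strategies of $\mathrm{Win}(G)$ are joined inside it by at most $2|S_s|$ segments, each changing one state.*
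- *(d) In every reduced deterministic game, $\mathrm{Win}(G)$ is connected.*

*If $\mathcal F$ is not tame, there are reduced deterministic games with $O(m)$ states in which $\mathrm{Win}(G)$ has $2^m$ connected components. For every graph $\Gamma$ on $m$ vertices, there is also such a game with $\mathrm{Win}(G)$ homotopy equivalent to $\mathcal Z(\Gamma)$. In particular, every finitely generated abelian group occurs as a summand of a homology group.*

*Proof.* Lemmas 1–3 give (a)⇒(b), since $\mathrm{Win}(G)$ is semialgebraic. Lemma 4 gives (a)⇒(c). Each of (b) and (c) implies (d).

Suppose that $\mathcal F$ is not tame, and let $H$ be the second gadget of Lemma 5. Then $\mathrm{Win}(H)$ has two connected components, so (d) fails. A disjoint union of $m$ copies gives $2^m$.

Put $X_0=\{0\}\times\mathrm{Win}(H)$ and $X=X_0\cup\big((0,1]\times\Sigma(H)\big)$. By Lemma 6,
$$\mathrm{Win}(G(\Gamma,H))=\{x\in X^m:\{i:x_i\notin X_0\}\text{ is independent}\}.$$
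Let $d_j$ be the distance to $\{0\}\times W_j$, and pick $w_j\in W_j$. Define $f:X\to[0,1]$ and $g:[0,1]\to X$ by
$$f=\frac{d_0}{d_0+d_1},\qquad g(t)=\big(t(1-t),\ (1-t)w_0+tw_1\big).$$
The denominator is positive on $X$ by Lemma 5. The map $f$ sends $\{0\}\times W_j$ to $j$, and $g(j)=(0,w_j)$.

The straight-line homotopy from the identity to $fg$ fixes $0$ and $1$. The one from the identity to $gf$ preserves $X_0$, because each $W_j$ is convex. It also stays in $X$ at other points, since a positive first coordinate remains positive before the endpoint. So the pairs $(X,X_0)$ and $([0,1],\{0,1\})$ are homotopy equivalent. Applying these maps and homotopies in every coordinate gives $\mathrm{Win}(G(\Gamma,H))\simeq\mathcal Z(\Gamma)$. ∎

**Theorem 2.** *The following are equivalent for an acceptance condition $\mathcal F$.*

- *(a) $\mathcal F$ is upward closed.*
- *(b) In every reduced game, $\mathrm{Win}(G)$ is convex.*
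- *(c) In every reduced game, $\mathrm{Win}(G)$ is homeomorphic to a convex set.*
- *(d) For every reduced game and every open upper set $U$, the set $\{\sigma\in\mathrm{Win}(G):V_\sigma\in U\}$ is empty or contractible.*

*If $\mathcal F$ is not upward closed, every nonempty finite simplicial complex is homotopy equivalent to $\{\sigma\in\mathrm{Win}(G):\sum_sV_\sigma(s)>0\}$ for some reduced deterministic game.*

*Proof.* Assume (a), and let $G$ be reduced. If the supports of $\tau$ contain those of a winning $\sigma$, then every $\tau$-component contains a $\sigma$-component and is therefore accepting. This gives (b) and (c), and shows that all strategies of full support win.

For (d), the set $N=\{\sigma\in\Sigma(G):V_\sigma\in U\}$ is relatively open. By Lemmas 2 and 3 it is empty or contractible. Let $u$ be the uniform strategy. Choose a continuous $\delta:N\to(0,1]$ so small that
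$$h_t(\sigma)=\sigma+t\,\delta(\sigma)(u-\sigma)$$
stays in $N$ for $t\in[0,1]$. For $t>0$ this strategy has full support. Hence $h_1$ is a homotopy inverse of the inclusion $N\cap\mathrm{Win}(G)\subseteq N$.

Now suppose that (a) fails, and let $H$ be the first gadget of Lemma 5. By Lemma 6,
$$\mathrm{Win}(G(\Gamma,H))=\{p\in[0,1]^m:\operatorname{supp}p\text{ is independent}\}.$$
If $\Gamma$ is a triangle, this set consists of three segments with a common endpoint. Removing that point leaves three connected components, which cannot happen in a convex set. So (b) and (c) fail.

Give reward $1$ to the *leave* actions and $0$ to all others. Then $\sum_sV_p(s)>0$ exactly when $p\neq0$. The map $p\mapsto p/\sum_ip_i$ deformation retracts the nonzero winning strategies onto $\mathrm{Ind}(\Gamma)$. This proves the last statement and refutes (d). ∎

**Quantitative Requirements** Theorem 2 shows that reward thresholds can destroy contractibility already for co-Büchi conditions. It survives close to the optimum, and for bounds on the probability of winning. Let $\Delta$ be the smallest positive value of $V^*(s)-Q^*(s,a)$ over system states, or $\infty$ if there is none.

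**Theorem 3.** *In every game, each of the following sets is empty or contractible.*

- *(a) For tame $\mathcal F$ and $0<\varepsilon\le\Delta$: the strategies $\sigma\in\mathrm{Win}(G)$ with $V_\sigma(s)>V^*(s)-\varepsilon$ for all $s$.*
- *(b) For a parity condition and $\theta\in[0,1]^S$: the memoryless strategies that guarantee winning probability at least $\theta(s)$ from each state $s$.*

*Proof.* (a) Let $\sigma$ lie in the set and let $s\in S_s$. Optimal actions satisfy $Q_\sigma(s,a)>V^*(s)-\varepsilon$. Suboptimal ones satisfy $Q_\sigma(s,a)\le V^*(s)-\Delta\le V^*(s)-\varepsilon$. So the total probability $m_s$ of the suboptimal actions is below one. Moreover, moving probability from suboptimal to optimal actions does not decrease $\sum_a\sigma(s,a)Q_\sigma(s,a)$. By monotonicity of the Bellman operator, it does not decrease the value.

By uniform continuity, there is a $\delta\in(0,1)$ such that every strategy with all $m_s\le\delta$ meets the value requirement. For $t\in[0,1]$, replace each $m_s$ by $\min\{m_s,1-t(1-\delta)\}$, rescaling the optimal and the suboptimal probabilities proportionally. This is continuous and preserves supports. It deformation retracts our set onto
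$$\mathrm{Win}(G)\cap\{\sigma:m_s\le\delta\text{ for all }s\in S_s\}.$$
The latter is the intersection of $\mathrm{Win}(G)$ with a product of polytopes, so Lemmas 1–3 apply.

(b) The guaranteed probability is a minimum over the finitely many pure memoryless environment strategies. Each term is a rational function on each open face of $\Sigma(G)$. The set is therefore semialgebraic, and Lemmas 2 and 3 apply with criterion 2. ∎

The cap $m_s\le\delta$ in (a) is the device behind the auxiliary game of Wen and Topcu [2016]. The proof shows that imposing it preserves the homotopy type of the whole solution set.

**Removing the Adversary** Condition (T2) is needed only because of the environment.

**Theorem 4.** *$\mathrm{Win}(G)$ is contractible for every reduced game with $S_e=\emptyset$ if and only if $\mathcal F$ satisfies (T1).*

*Proof.* The gadget for the failure of (T1) needs no environment state, which gives necessity.

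Assume (T1). The set $\mathrm{Win}(G)$ deformation retracts onto the poset of its support vectors. Indeed, in the barycentric subdivision of $\Sigma(G)$, shrink the coordinates of losing faces to zero and renormalize. We contract this poset.

An end component is a $\sigma$-component for some $\sigma$. By (T1), two accepting end components that share a state have an accepting union. The maximal ones are therefore disjoint. Let $Z$ be the union of their state sets. Let $\beta^*(s)$ be their action set for $s\in Z$, and $A(s)$ otherwise.

For a winning support vector $\beta$, let $K(\beta)$ be the largest subset of $Z$ that is closed under $\beta$ and on which $\beta\subseteq\beta^*$. It contains all recurrent classes of $\beta$, so it is reachable from every state. It shrinks as $\beta$ grows. Define $f(\beta)$ and $g(\beta)$ to agree with $\beta$ on $K(\beta)$, and to equal $A$ and $\beta^*$ respectively elsewhere. Both maps preserve order.

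Under $f(\beta)$, every state reaches $K(\beta)$, so $f(\beta)$ wins. Under $g(\beta)$, every state reaches $Z$, and each maximal accepting end component is closed. Such a component either meets $K(\beta)$, in which case all its states reach $K(\beta)$, or is itself a recurrent class. So $g(\beta)$ wins, and likewise $\beta^*$. By (Q), the relations
$$\beta\subseteq f(\beta)\supseteq g(\beta)\subseteq\beta^*$$
contract the poset. ∎

## 5 Example

A robot at a junction repeatedly chooses between two patrol loops, labelled $p$ and $q$. It must eventually settle on one of them, as expressed by $\Diamond\Box\neg p\vee\Diamond\Box\neg q$. It starts on loop $p$ and then learns that only loop $q$ is rewarded.

**Rabin Acceptance** Read the formula directly as a Rabin condition. A memoryless strategy is the probability of choosing $q$, and $\mathrm{Win}(G)=\{0,1\}$. No continuous update reaches the better loop through winning strategies.

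**Parity Acceptance** Instead take the product with the automaton that remembers the last loop and emits priority $1$ at each change of loop. Let $u$ and $w$ be the probabilities of changing after $p$ and after $q$. Then
$$\mathrm{Win}(G)=\{(u,w)\in[0,1]^2:uw=0\}.$$
The strategy "always $p$" is $(0,1)$, and "always $q$" is $(1,0)$. Every proper mixture of the two loses almost surely. Algorithm 1 follows the winning path $(0,1)\to(0,0)\to(1,0)$.

**Several Junctions** The Rabin version is the gadget of Lemma 5 for the failure of (T1). Joining five copies along a five-cycle $\Gamma$ gives a game with 26 states. The complex $\mathcal Z(\Gamma)$ has 32 vertices, 80 edges and 40 squares, and the link of every vertex is a circle. The winning strategies of this game thus have the homotopy type of a closed surface of Euler characteristic $-8$.

## 6 Conclusion

We classified acceptance conditions by the shape of their memoryless almost-sure winning strategies. A convex parameterization is guaranteed exactly for upward-closed conditions. Connectedness is guaranteed exactly for tame conditions, and it then comes with contractibility and with short paths that can be found greedily. Every LTL specification can be brought into the tame class by a parity automaton, so the choice of automaton can decide whether a learner is able to change its strategy continuously and keep winning.
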